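# Compute-Aware Submodular Planning in Open Multi-Agent Systems: A Logarithmic Guarantee on the Whole Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the optimal long-horizon utility a team can secure with a polynomial budget of utility evaluations. The utility is a monotone submodular function of the agents' trajectories, and each agent moves in its own Markov decision process (MDP) over $T$ rounds. We give a decentralized polynomial-time policy that is within a factor $O(\log T)$ of the best centralized, history-dependent policy. Agents may leave, and new agents may join without any replanning by the others. For stochastic dynamics, a logarithmic factor previously required quasi-polynomial time, even for one agent. The factor is optimal up to $O(\log\log T)$ for every polynomial query budget. The policy learns optimistic value bounds from a branching simulation, one branch of which is the real trajectory.

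## 1. Introduction

In cooperative coverage and information gathering, a team is judged by what it has observed at the end of its mission. Observations overlap across agents and across time, so the objective is submodular in the whole joint trajectory.

Liu et al. (2026a) pose a finite-horizon problem of this kind for open systems and approach it stage by stage. Liu et al. (2026b) add a budget on utility evaluations. They bound the $1/2$-approximate regret against the best action at each state that the learner visits. This benchmark does not penalize a learner for steering into poor states. It leaves open what a limited budget can guarantee against the optimal policy.

Constant factors are unavailable for this question under standard complexity assumptions (Chekuri and Pál, 2005; Prajapat et al., 2024). Efficient learning methods therefore assume bounded curvature (Prajapat et al., 2024; Zolfimoselo et al., 2026) or utilities that add up over time (Chen et al., 2026). For general utilities and one agent with $n$ state-action pairs, Rohwedder and Zenklusen (2026) obtain a logarithmic factor in quasi-polynomial time, and a factor $O(n^\varepsilon)$ in time $n^{O(1/\varepsilon)}$.

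More is known for deterministic motion, where the problem is a form of submodular orienteering. The logarithmic factor of Chekuri and Pál (2005) takes quasi-polynomial time. In polynomial time, Rohwedder (2026) reached a subpolynomial factor, and a recent preprint (arXiv:2612.31745) reached a logarithmic one. The deterministic single-agent case of our result is thus known. Those algorithms return a path. Under random transitions, the agent must instead perform well on exponentially many histories that it cannot choose.

**Contribution.**

- We give a polynomial-time $O(\log T)$-approximation for submodular MDPs with arbitrary stochastic transitions. To our knowledge, the best polynomial-time factor in the literature is $O(n^\varepsilon)$.
- We extend it to open teams with independent local dynamics. The factor does not depend on the numbers of agents, states, or actions.
- We show, without complexity assumptions, that polynomially many queries cannot achieve a factor $o(\log T/\log\log T)$.

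Several ingredients are classical. Optimistic backups along simulated trajectories come from real-time dynamic programming (Barto et al., 1995). Transferring a bound between histories, at the price of their marginal value, underlies the recursive greedy analysis of Chekuri and Pál (2005). Splitting and Russian roulette come from Monte Carlo simulation (Kahn and Harris, 1951), and the distinguished branch is the size-biased spine of Lyons et al. (1995). Treating agents in sequence follows Fisher et al. (1978), as do Chen et al. (2026) and Zolfimoselo et al. (2026). The new ingredient is the branching rule, with its analysis in Lemmas 5 and 6.

**Organization.** Section 2 states the problem, and Section 3 collects facts about value bounds. Section 4 describes the policy, Section 5 states the guarantees, and Section 6 concludes. The proofs are in the appendix.

## 2. Setup and Problem Statement

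### 2.1 Multi-Agent Task Allocation Setup

There are $m$ agents and $T$ rounds. Each agent has a finite set of states for each round, disjoint across rounds, and a fixed initial state. Every state has a finite nonempty set of actions.

A state-action pair $y=(s,a)$ of round $t$ leads to a state of round $t+1$ drawn from a known law $P(\cdot\mid y)$. Pairs of round $T$ lead to a terminal state $\bot$. Given the chosen pairs, different agents move independently.

Let $\Omega_i$ be the set of pairs of agent $i$, let $\Omega$ be their disjoint union, and let $n=\max_i|\Omega_i|$. The trajectory $\tau_i\subseteq\Omega_i$ is the set of pairs that agent $i$ uses.

The system is open in two ways. First, an agent that has not joined, or has left, occupies idle states whose only action adds no utility. Departures may therefore be random and depend on the agent's actions. Second, agents are numbered in order of arrival, and each knows only about its predecessors. The sequence of agents is arbitrary but does not depend on the policies' random choices.

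**Assumption 1 (Team utility).** The function $F:2^\Omega\to\mathbb R_{\ge0}$ is monotone and submodular, and $F(\varnothing)=0$.

We write $F(A\mid X)=F(A\cup X)-F(X)$. A *query* returns one value of $F$. Value queries and marginal queries simulate each other with polynomial overhead. Running time counts queries, arithmetic operations, and random draws. Logarithms are binary unless written $\ln$.

Let $J(\pi)=\mathbb E_\pi F(\tau_1\cup\dots\cup\tau_m)$. Let $\mathrm{OPT}$ be its maximum over all randomized joint policies that observe the full history of every agent.

**Problem 1 (Budgeted trajectory-level planning).** In time polynomial in $m$, $n$, and $T$, choose the agents' actions so that $\mathrm{OPT}/J(\pi)$ is as small as possible.

If the stage utility is the newly covered weight, as in the coverage task of Liu et al. (2026b), then $F$ is the sum of the stage utilities. Stagewise optimality does not solve Problem 1. Suppose an agent must commit to one of two corridors. The first pays $1$ now and nothing later. The second pays nothing now and $1$ in every later round. The stagewise optimal policy earns $1$, while $\mathrm{OPT}=T-1$.

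## 3. Preliminaries: Optimistic Value Bounds

Sections 3 and 4 concern one agent, with initial state $s_1$ and a utility $f$ satisfying Assumption 1. By adding idle rounds, we assume $T\ge256$.

For a set $X$ of pairs, let $V(s\mid X)$ be the maximum of $\mathbb E f(\tau\mid X)$ over policies started at $s$. Put $V(s)=V(s\mid\varnothing)$ and $V(\bot\mid X)=0$. Then

$$V(s\mid X)=\max_{y=(s,a)}\Big\{f(y\mid X)+\sum_{s'}P(s'\mid y)\,V(s'\mid X\cup\{y\})\Big\}.\tag{1}$$

Monotonicity and submodularity give $f(\tau\mid X)\le f(X'\mid X)+f(\tau\mid X')$ for any $X'$. Hence

$$V(s\mid X)\le V(s\mid X')+f(X'\mid X).\tag{2}$$

In particular, $V(s\mid X)\le V(s)$. By (2), a bound learned after one history is useful after any history that shares most of its value.

Let $B(s)$ be the optimal value from $s$ for the additive reward $y\mapsto f(\{y\})$, which backward induction computes. We have

$$V(s)\le B(s)\le T\,V(s),\qquad f(\{(s,a)\})\le B(s).\tag{3}$$

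Under any policy, $\mathbb E B(s_t)\le B(s_1)$. Therefore

$$\mathbb E\sum_{t=1}^T B(s_t)\le T^2\,\mathrm{OPT}.\tag{4}$$

## 4. Policy Learning With Budgeted Queries

Fix the parameters

$$L=\lceil10\log T\rceil+1,\qquad \rho=\max\{2^{12},\lceil n^{1/L}\rceil\},\qquad\lambda=2\rho+1,$$

$$M=n\,2^L\lambda^L,\qquad N=T^8M,\qquad\alpha=64L+1.$$

Since $\lambda^L\le nT^{O(1)}$, all of them are polynomially bounded.

**Phases.** The policy works in phases, which separate very different scales of utility. A phase starts at a state $s_0$ with $B_0=B(s_0)>0$ and ignores all pairs collected earlier. Set

$$R=T^5B_0,\qquad\Delta=B_0/T^4.$$

The phase ends at the first *exit*, meaning $\bot$ or a state $s$ with $B(s)>R$. It uses a table $H$ on the states of later rounds, with $V\le H\le B$ and $H(\bot)=0$. We construct this table at the end of the section.

**Particles and nodes.** A *particle* is a simulated agent. It has a state $s$ and a history $X$, the set of pairs it has used since $s_0$. Its *depth* is $D=\lfloor f(X)/\Delta\rfloor$, and its *key* is $(s,D)$. By (3), $f(X)\le TR$, so $D\le T^{10}<2^L$.

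A particle of depth $D$ carries a path of *nodes* $v_0,\dots,v_D$ in a growing tree, where $v_0$ is the root and $v_d$ has depth $d$. Its successor inherits these nodes. If the successor has depth $D'>D$, it also receives fresh nodes $v_{D+1},\dots,v_{D'}$. Consequently, all particles carrying a given node of depth $d$ have a common part of their history whose value is at least $d\Delta$.

**Executions.** The search stores *records* $(s,X,q)$, initially none. They define the current bound

$$h(s\mid X)=\min\Big\{H(s),\ \min_{\text{records }(s,X',q')}\big[q'+f(X'\mid X)\big]\Big\}.\tag{5}$$

To *execute* a particle $(s,X)$, compute

$$q=\max_{y=(s,a)}\Big\{f(y\mid X)+\sum_{s'}P(s'\mid y)\,h(s'\mid X\cup\{y\})\Big\}\tag{6}$$

and store the record $(s,X,q)$. Then take a maximizing $y$, draw $s'\sim P(\cdot\mid y)$, and create the successor $(s',X\cup\{y\})$. By (1), (2), and induction, every record satisfies $q\ge V(s\mid X)$.

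**Parking.** Put $\ell(D)=\lfloor\log\max\{D,1\}\rfloor$. For $0\le j\le\ell(D)$, define

$$d_j(D)=\max\big\{0,\ 2^j(\lfloor D/2^j\rfloor-1)\big\}.$$

These depths strictly decrease in $j$, and the last one is $0$. They satisfy

$$D-d_j(D)<2^{j+1}\quad(j\le\ell(D)),\qquad D-d_j(D)\ge2^j\quad(j<\ell(D)).\tag{7}$$

The *level-$j$ anchor* of a particle is its node of depth $d_j(D)$. Every node $v$ has a list $\mathcal Q_v$. A level $j<\ell(D)$ *has room* for a particle if the list of that anchor holds fewer than $\lambda^j$ particles with the same key. *Parking* the particle at level $j$ adds it to this list.

**Algorithm 1: Branching search from $s_0$.** Call Explore at the root with $N$ initial particles $(s_0,\varnothing)$.

```
Explore(v, batch):                  // every particle of batch carries v
  1. Q_v ← empty list               // a pass of v begins
  2. for each child w of v carried by a particle of batch:
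         Explore(w, the particles of batch that carry w)
  3. for each p in batch whose last node is v:
         Run(p)                     // the pass ends after this loop
  4. if Q_v is nonempty, toss one coin with success probability 1/ρ;
         on success, set batch ← ρ copies of each particle of Q_v
         and go to line 1
  5. return

Run(p):
  1. if the state of p is an exit, declare p finished and return
  2. if p is not a copy and some level has room for p,
         park p at the largest such level and return
  3. execute p, and let p' be its successor      // p' is not a copy
  4. if p' has no fresh node, Run(p')
     else Explore(first fresh node of p', {p'})
```

The first few members of a family to reach a key have no close relative whose record they could use. These are the particles that get parked. One coin decides the fate of a whole list, so a family that survives repeated parking grows geometrically. Lists hold at most $M$ particles, which limits how often this can happen.

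**Acting in the real system.** To play a phase, the agent runs Algorithm 1 with one uniformly chosen initial particle marked as *real*. Three rules change.

1. When the real particle is executed, the agent performs the chosen action. The observed next state replaces the simulated one, and the successor becomes real.
2. When a list contains the real particle, its coin is forced to succeed. One of the $\rho$ copies of the real particle, chosen uniformly, becomes real.
3. The search stops as soon as the real particle reaches an exit.

This policy uses no future observations. If the exit is not $\bot$, a new phase starts there. To bound the worst-case time, the agent *gives up* and acts arbitrarily for the remaining rounds if a phase exceeds $T^{10}(N+T\rho M)$ executions.

**The table.** Before acting, the agent computes $H$ from the last round to the first. If $B(s_0)=0$, it sets $H(s_0)=0$. Otherwise it makes $\lceil4T^3\ln(8n)\rceil$ independent, fully simulated runs of Algorithm 1 from $s_0$. It aborts any run that exceeds $4T^4N$ executions.

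Each completed run outputs $\bar q$, the average of (6) over its $N$ initial particles. Then $H(s_0)$ is the minimum of $B(s_0)$ and these outputs. Since $\bar q\ge V(s_0)$, the requirement $V\le H\le B$ always holds.

## 5. Performance Analysis

All values below are averaged over the policy's internal randomness.

**Theorem 1 (One agent).** Under Assumption 1, the policy of Section 4 runs in worst-case time polynomial in $n$ and $T$. It satisfies

$$J\ge\frac{\mathrm{OPT}}{4\alpha},\qquad\alpha=O(\log T).$$

**Theorem 2 (Open team).** Under Assumption 1, there are local policies, with total running time polynomial in $m$, $n$, and $T$, such that

$$J\ge\frac{\mathrm{OPT}}{8\alpha+2}.$$

The policy of agent $i$ is built from its own model, the models and policies of its predecessors, and queries on their pairs and its own. During operation it observes only its own states.

**Proposition 3 (Limit of polynomial budgets).** For every sufficiently large $k$, there is a deterministic single-agent model with $T=(2k^3)^k$ and $n\le T^4$ that has the following property. Every randomized policy making at most $2^{k^2/2}$ queries has $J\le(10/k)\,\mathrm{OPT}$ for some utility satisfying Assumption 1.

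Here $k=\Theta(\log T/\log\log T)$, and $2^{k^2/2}$ grows faster than every polynomial in $n$. The best factor in Problem 1 therefore lies between $\Omega(\log T/\log\log T)$ and $O(\log T)$.

**Unknown dynamics.** Suppose that transitions can only be sampled. With $O((n+\log(mn/\delta))/\eta^2)$ samples per pair, all empirical laws are within total variation $\eta$ of the true ones, with probability at least $1-\delta$. Coupling the at most $mT$ transitions shows that the value of every policy then differs between the two models by at most $mT\eta F(\Omega)$. Planning in the empirical model thus gives Theorem 2 up to an additive error $2mT\eta F(\Omega)$.

## 6. Conclusion

A polynomial query budget suffices to approximate the optimal trajectory utility of an open team within $O(\log T)$ under stochastic motion, and no polynomial budget does substantially better. The result concerns tabular models with independent local dynamics. The polynomial has a large degree, so the policy is not practical as written. Reducing this degree and closing the $\log\log T$ gap remain open.

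## Appendix A. Proof of Theorem 1

We begin with four lemmas about one phase, with $s_0$ and $H$ fixed. In them, no search is aborted and the agent never gives up. The symbol $\mathbb E$ refers to the fully simulated search, and $\mathbb E^*$ to the search with a real particle. Both searches are finite, because each line of descent is executed at most once and parked at most once per round.

We use three properties of Algorithm 1.

- When Run$(p)$ is called, the open passes are exactly one pass for each node of $p$, nested by depth. Passes at the same depth never overlap in time.
- Copies of the particles parked in a pass of $v$ are executed in the next pass of $v$, which begins immediately afterwards.
- A list holds at most $M$ particles, since there are at most $n2^L$ keys with a non-exit state.

**Lemma 4 (Conservation).**

(a) Condition on the simulated search up to the creation or the parking of a particle. The expected number of finished particles descending from it, itself included, is $1$. If its state is not an exit, the expected number of executions of it or its copies is also $1$. The expected total number of executions is at most $NT$.

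(b) Let $(s,X)$ denote the final state and history of a particle. For every function $\varphi$, the real particle satisfies

$$\mathbb E^*\varphi(s,X)=\frac1N\,\mathbb E\sum_{\text{finished particles}}\varphi(s,X).$$

(c) Under $\mathbb E^*$, the expected number of executions is at most $T(N+T\rho M)$.

*Proof.* (a) A particle outside the exits is either executed once, or replaced by $\rho$ executed copies with probability $1/\rho$. Each execution has one successor. Backward induction on the round gives the first claim. Forward induction shows that each round has at most $N$ executions in expectation.

(b) Consider a transcript of the search up to the moment when a specified particle finishes. Its probability in the simulated search is a product of transition probabilities and coin probabilities. Each coin on that particle's line of descent succeeded and contributes $1/\rho$.

Now consider the probability of the same transcript with this line being real. There is an extra factor $1/N$ for the initial choice. Each coin on the line is replaced by a choice of copy, which also contributes $1/\rho$. All other factors agree. Summing over transcripts proves the identity.

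(c) At most $T$ coins are forced, and they create at most $T\rho M$ copies in total. Apart from these copies, each successor leads to at most one execution in expectation. Each round therefore has at most $N+T\rho M$ executions in expectation. ∎

The *arrival* of a successor $(s,X)$ is the moment when Run is called on it. Its *promise* is $h(s\mid X)$ at that moment. This equals the value used in its predecessor's backup (6), because no record for $s$ is created in between.

Copies inherit the arrival and the promise of their original. For each execution $e$ of a non-initial particle, write $u_e$ for the promise, $q_e$ for the value (6), and $X_e$ for the history.

Let $E$ be the total number of executions and $P_j$ the number of parkings at level $j$. Let $C_j$ be the number of executions of copies of particles parked at level $j$.

**Lemma 5 (Promises exceed backups by little).** In every run,

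$$\sum_e(u_e-q_e)\le MR+2\Delta E+4\Delta\sum_j2^j(P_j+C_j),$$

where the sum is over executions of non-initial particles.

*Proof.* Fix a key $(s,D)$ and consider only executions with this key. Write $e\prec e'$ if $e$ takes place before the arrival of $e'$. In that case (5) gives $u_{e'}\le q_e+f(X_e\mid X_{e'})$.

Every promise is at most $H(s)\le R$, and every $q_e$ is nonnegative. Along a chain $e_1\prec\dots\prec e_r$ we therefore have

$$\sum_{l=1}^r(u_{e_l}-q_{e_l})\le R+\sum_{l=1}^{r-1}f(X_{e_l}\mid X_{e_{l+1}}).\tag{8}$$

Call consecutive executions of a chain a *link*, and call the corresponding term of the last sum its *cost*. We partition the executions into few chains with cheap links.

A *$j$-pass* is a pass of a node of depth $d_j(D)$. Two particles that arrive during the same $j$-pass have a common set $Y$ in their histories with $f(Y)\ge d_j(D)\Delta$. By (7), a link between their executions costs

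$$f(X_e\mid X_{e'})\le f(X_e)-f(Y)\le(D+1-d_j(D))\Delta\le2^{j+1}\Delta.\tag{9}$$

An execution has *class* $j$ if its particle is a copy of one parked at level $j$. Otherwise it has class $-1$. For a $j$-pass $G$, let $\mathcal E(G)$ be the set of executions of class below $j$ whose arrival lies in $G$. These executions also take place during $G$, because anchors of lower levels are deeper.

We show by induction on $j$ that $\mathcal E(G)$ can be partitioned into at most $\lambda^j$ chains, and we count the links as they are added.

For $j=0$, each member of $\mathcal E(G)$ is executed immediately on arrival. The members form one chain, and each link costs at most $2\Delta$.

For the inductive step, let $G'$ be a $(j+1)$-pass, and let $G_1,G_2,\dots$ be the $j$-passes inside it, in time order. Let $\mathcal C_l$ be the set of executions of class $j$ whose arrival lies in $G_l$. Then $\mathcal E(G')$ is the disjoint union of the sets $\mathcal E(G_l)$ and $\mathcal C_l$.

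- The sets $\mathcal E(G_l)$ occupy disjoint time intervals, so their chains can be concatenated into at most $\lambda^j$ chains. This adds at most $\lambda^j$ links for each nonempty $\mathcal E(G_l)$. If $\mathcal E(G_l)$ is nonempty, some particle found no room at level $j$ during $G_l$. So exactly $\lambda^j$ particles with this key were parked at level $j$ during $G_l$.
- Each $\mathcal C_l$ has at most $\rho\lambda^j$ members, all executed during $G_{l+1}$. They precede every member of $\mathcal C_{l'}$ for $l'\ge l+2$. Treating odd and even $l$ separately gives at most $2\rho\lambda^j$ chains, with at most one new link per execution.

The total is at most $(2\rho+1)\lambda^j=\lambda^{j+1}$ chains. The number of new links is at most the number of level-$j$ parkings plus the number of class-$j$ executions with this key in $G'$. By (9), each new link costs at most $2^{j+2}\Delta$.

No particle is parked at the root, so the only $\ell(D)$-pass is the single pass of the root. Its set $\mathcal E$ contains all executions with the key, in at most $\lambda^L$ chains. Over all keys there are at most $M$ chains. Summing (8) completes the proof. ∎

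**Lemma 6 (Parking is rare).** Let $Z$ be the number of nodes other than the root. Then

$$\mathbb E\sum_j2^jP_j\le8L\,\mathbb EZ.$$

*Proof.* Fix a node $v$ of depth $d\ge1$, and condition on the search up to its creation. At that moment exactly one particle carries $v$.

*Step 1: signatures.* Suppose a particle of depth $D$ that carries $v$ is parked at level $j$. Call this parking *relevant to $v$* if $d_j(D)\le d$. Its *type* is $(i,j,d_j(D))$, where

$$i=\lfloor\log\max\{1,D-d\}\rfloor.$$

By (7), we have $i\le j<L$, and $d_j(D)$ is a multiple of $2^j$ in $(d-2^{j+1},d]$. Given $j$, the last entry of a type thus has at most two values. Along a line of descent, $i$ never decreases.

The *signature* of a particle carrying $v$ is the sequence of types of the relevant parkings among its ancestors. For a copy, this includes the parking of its original. Let $p(\sigma)$ be the expected number of finished particles that carry $v$ and have signature $\sigma$. By Lemma 4(a), $p$ is a probability distribution.

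*Step 2: long signatures are unlikely.* We claim that every signature of length $k$ satisfies

$$p(\sigma)\le M\rho^{1-k}.\tag{10}$$

We first show that all particles with a given signature are handed to Run within one pass of $v$. A particle that enters a pass of $v$ stays in it, along with its descendants, until a relevant parking occurs. The assertion therefore holds for the empty signature.

Suppose it holds for $\sigma$, and fix a further type. Throughout that pass of $v$, the anchor specified by the type has one current list. All particles with signature $\sigma$ that are parked with this type enter that list and face the same coin. If the coin succeeds, all their copies belong to one batch. They all carry $v$, so Explore hands them down together into one pass of $v$. This completes the induction.

Now let $\sigma$ have length $k\ge1$. The parkings that complete $\sigma$ all enter one list, so there are at most $M$ of them. There are none unless the coins for the $k-1$ nonempty proper prefixes of $\sigma$ have succeeded. These coins are distinct, and each is identified before it is tossed. They all succeed with probability at most $\rho^{1-k}$. Each parked particle has one finished descendant in expectation, which proves (10). The case $k=0$ is trivial.

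*Step 3: the bound for one node.* Give a type $(i,j,\cdot)$ the *score* $\log\rho-4-(j-i)$. Let $\Gamma(\sigma)$ be the total score of $\sigma$.

There are at most $2^{k+L}$ nondecreasing sequences of $k$ values of $i$. For each entry, the sum of $2^{-(j-i)}$ over $j\ge i$ and over the two anchor depths is at most $4$. By (10),

$$\sum_\sigma p(\sigma)2^{\Gamma(\sigma)}\le M\rho\sum_{k\ge0}2^{k+L}\,4^k\,2^{-4k}=M\rho\,2^{L+1}.$$

We have $\log n\le L\log\rho$, $\log\lambda\le\log\rho+2$, and $\log\rho\ge12$. Jensen's inequality therefore gives

$$\sum_\sigma p(\sigma)\Gamma(\sigma)\le\log(M\rho)+L+1\le3L\log\rho+5L\le4L\log\rho.\tag{11}$$

By Lemma 4(a), the left side equals the expected total score of all parkings relevant to $v$.

*Step 4: summing over nodes.* A level-$j$ parking at depth $D$ is relevant to the particle's nodes of depths $d_j(D),\dots,D$. None of them is the root, and there are at least $2^j$ of them by (7).

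For $1\le l\le j$, exactly $2^l$ of these nodes have $i<l$. The sum of $j-i$ over them is thus $\sum_{l=1}^j2^l\le2^{j+1}$. So the scores of this one parking add up to at least

$$2^j(\log\rho-4)-2^{j+1}\ge2^{j-1}\log\rho.$$

Summing (11) over all nodes gives $\frac12\log\rho\cdot\mathbb E\sum_j2^jP_j\le4L\log\rho\cdot\mathbb EZ$, as required. ∎

**Lemma 7 (One phase).** Let $s$ be the exit reached by the real particle and $X$ its history. Then

$$\mathbb E\,\bar q\le\mathbb E^*\big[\alpha f(X)+H(s)\big]+3B_0/T^3.$$

*Proof.* By (6), each backup equals the marginal gain of the chosen pair plus the expected promise of the successor. Sum this identity over all executions, and apply Lemma 4(a,b) to each kind of term.

- The marginal gains add up to $N\,\mathbb E^*f(X)$ in expectation.
- Exits have no records, so their promises add up to $N\,\mathbb E^*H(s)$ in expectation.
- Every other successor is executed once in expectation, so these promises add up to $\mathbb E\sum_eu_e$.

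It follows that

$$N\,\mathbb E\,\bar q=N\,\mathbb E^*[f(X)+H(s)]+\mathbb E\sum_e(u_e-q_e).$$

Lemma 4(a) also gives $\mathbb EE\le NT$ and $\mathbb EC_j=\mathbb EP_j$. Since $Z$ is the sum of the depth increments over all executions, Lemma 4 gives $\Delta\,\mathbb EZ\le N\,\mathbb E^*f(X)$. By Lemmas 5 and 6,

$$\mathbb E\sum_e(u_e-q_e)\le MR+2NT\Delta+64LN\,\mathbb E^*f(X).$$

Finally, $MR/N=B_0/T^3$ and $2T\Delta=2B_0/T^3$. ∎

**Proof of Theorem 1.** If $B(s_1)=0$, then $\mathrm{OPT}=0$ and any actions suffice. Assume $B(s_1)>0$.

*Running time.* There are polynomially many searches, and each is cut off after polynomially many executions. An execution scans polynomially many records. It creates at most $2^L$ nodes and leads to at most $\rho$ copies. The total time is therefore polynomial.

*Quality of the table.* Fix $s_0$ with $B_0>0$, and condition on the entries of $H$ for later rounds. The variable $\min\{\bar q,B_0\}$ has mean at most $B_0$. By Markov's inequality, it is at most $\mathbb E\bar q+B_0/T^3$ with probability at least $1/(2T^3)$. By Lemma 4(a), a run is aborted with probability at most $1/(4T^3)$.

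Each run thus yields such a value with probability at least $1/(4T^3)$. All runs from $s_0$ fail with probability at most $1/(8n)$. By Lemma 7 and a union bound, with probability at least $7/8$ the table satisfies

$$H(s_0)\le\mathbb E^*[\alpha f(X)+H(s)]+4B(s_0)/T^3\quad\text{whenever }B(s_0)>0.\tag{12}$$

Fix such a table.

*Joining the phases.* First suppose that the agent never gives up, and let $J'$ be its value. Let $X_1,\dots,X_r$ be the histories of its phases, and let $B_1,\dots,B_r$ be the values of $B$ at their starts. Iterating (12) and using (4),

$$\mathrm{OPT}\le H(s_1)\le\alpha\,\mathbb E\sum_lf(X_l)+\frac4T\,\mathrm{OPT}.$$

The exit rule gives $B_{l+1}>T^5B_l$. For $l\le r-2$, it follows that $f(X_l)\le T^6B_l\le T^{-4}B_{l+2}$. Each of the last two phases has value at most that of the whole trajectory. By (4),

$$\mathbb E\sum_lf(X_l)\le2J'+\mathrm{OPT}/T^2.$$

For $T\ge256$ we have $\alpha/T^2\le1/8$ and $4/T\le1/64$. Hence $J'\ge55\,\mathrm{OPT}/(128\alpha)$.

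*Giving up.* Conditional on reaching phase $l$, the agent gives up in it with probability at most $T^{-9}$, by Lemma 4(c). Its state is then not an exit. By (2) and (3), the expected utility that it forgoes is at most $T^5B_l$. By (4), the total loss is at most $\mathrm{OPT}/T^2\le\mathrm{OPT}/(8\alpha)$.

Accounting for the probability of (12),

$$J\ge\frac78\cdot\frac{39}{128}\cdot\frac{\mathrm{OPT}}{\alpha}\ge\frac{\mathrm{OPT}}{4\alpha}.\qquad∎$$

## Appendix B. Proof of Theorem 2

Put

$$\beta=4\alpha,\qquad\varepsilon_i=\frac1{8i^2(\beta+1)},\qquad K_i=\big\lceil\varepsilon_i^{-2}\ln(2n^T/\varepsilon_i)\big\rceil.$$

Agent $i$ may use $|\Omega_i|$ in place of $n$ throughout. Write $\tau_{<i}=\tau_1\cup\dots\cup\tau_{i-1}$.

Agent $i$ simulates the policies of its predecessors to obtain independent samples $Y_1,\dots,Y_{K_i}$ of $\tau_{<i}$. It stores these samples and follows the policy of Theorem 1 for the utility

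$$f_i(A)=\frac1{K_i}\sum_{l=1}^{K_i}F(A\mid Y_l),\qquad A\subseteq\Omega_i.$$

This utility satisfies Assumption 1. Given its stored samples, an agent can be simulated without simulating any other agent. The total running time is therefore polynomial.

Condition on the samples stored by the agents before $i$, and let $g_i(A)=\mathbb EF(A\mid\tau_{<i})$. Let $\xi_i\in[0,1]$ be the least number such that $|f_i(A)-g_i(A)|\le\xi_iF(A)$ for every trajectory $A$ of agent $i$.

Each $F(A\mid Y_l)$ lies in $[0,F(A)]$, and there are at most $n^T$ trajectories. Hoeffding's inequality and a union bound give $\Pr(\xi_i>\varepsilon_i)\le\varepsilon_i$. Hence $\mathbb E\xi_i\le2\varepsilon_i$.

Let $(\tau_i^*)_i$ be generated independently by an optimal joint policy. Agent $i$ alone can reproduce the law of $\tau_i^*$ by simulating the others. Given all stored samples, Theorem 1 therefore yields $\mathbb Ef_i(\tau_i^*)\le\beta\,\mathbb Ef_i(\tau_i)$.

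Under the same conditioning, $\mathbb EF(\tau_i^*)$ and $\mathbb EF(\tau_i)$ are at most $\mathrm{OPT}$, and both trajectories are independent of $\tau_{<i}$. Replacing $f_i$ by $g_i$ and averaging over the samples gives

$$\mathbb EF(\tau_i^*\mid\tau_{<i})\le\beta\,\mathbb EF(\tau_i\mid\tau_{<i})+2(\beta+1)\varepsilon_i\,\mathrm{OPT}.$$

The terms $\mathbb EF(\tau_i\mid\tau_{<i})$ sum to $J$, and $\sum_i2(\beta+1)\varepsilon_i<1/2$. By monotonicity and submodularity,

$$\mathrm{OPT}\le J+\sum_i\mathbb EF(\tau_i^*\mid\tau_{<i})\le(\beta+1)J+\tfrac12\mathrm{OPT}.$$

Thus $\mathrm{OPT}\le(8\alpha+2)J$. ∎

## Appendix C. Proof of Proposition 3

The construction combines a recursive tree, as in Halperin et al. (2007), with a hidden optimum in the style of the symmetry gap (Vondrák, 2013). Put $\varepsilon=1/(2k)$, $d=2k^3$, and $w=36k$. For large $k$, we have $w\le d$.

**The model.** Take a tree of height $k$ in which each internal vertex has children indexed by $(i,c)\in[d]\times[w]$. A *selection* chooses, at the root, one child for each $i$, and continues recursively in the chosen children. It has $T=d^k$ leaves.

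List the leaves of a selection in lexicographic order of $(i_1,\dots,i_k)$. The only constraint is that consecutive leaves agreeing on $(i_1,\dots,i_l)$ also agree on $(c_1,\dots,c_l)$. Selections are therefore the trajectories of a deterministic model whose state is the previous leaf and whose action is the next leaf.

The tree has at most $T^2$ leaves and at most $T^2$ internal vertices, and $n\le T^4$. Our utilities depend only on the set $S$ of leaves chosen by the pairs.

**Two utilities.** For $0\le x\le1$ and $y,z\ge0$, define

$$\phi(z)=1-(1-z/2)_+^2,\qquad u=\Big(1-\frac{\min\{x,\varepsilon\}+y}{2}\Big)_+,\qquad g(x,y)=1-u^2\big(1-(x-\varepsilon)_+\big).$$

The function $g$ is continuous and takes values in $[0,1]$. Its gradient is $(u,u)$ for $x<\varepsilon$ and $(u^2,\,u(1-x+\varepsilon))$ for $x>\varepsilon$. Both partial derivatives are nonnegative and nonincreasing in both variables. Composing $g$ with two monotone submodular functions therefore gives a monotone submodular function. Moreover,

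$$g(x,y)=\phi(x+y)\ \text{ if }x\le\varepsilon\text{ or }y\ge2,\qquad g(x,0)\ge x-\varepsilon.\tag{13}$$

For every internal vertex and every $i$, independently designate one of the children $(i,c)$ as *planted*, uniformly at random.

We define two values at each vertex. At a leaf, both are the indicator that the leaf lies in $S$. At an internal vertex:

- The *null value* is $\phi(z)$, where $z$ is $1/d$ times the sum of the children's null values.
- The *true value* is $g(x,y)$, where $x$ and $y$ are $1/d$ times the sums of the true values of the planted and the other children, respectively.

Let $F_0(S)$ and $F(S)$ be the null and true values at the root. The utility $F$ satisfies Assumption 1.

By (13), the planted selection has true value at least $1-k\varepsilon=1/2$. On any selection, the null values at successive heights obey $z_0=1$ and $z_{l+1}=z_l-z_l^2/4$. Thus $1/z_{l+1}\ge1/z_l+1/4$, and $F_0\le4/k$ on all selections.

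**Queries do not separate them.** Fix $S$ and an internal vertex, and form $x$ and $y$ from the children's *null* values. The sum $x+y$ does not depend on the planting.

If $x+y\ge3$, then $y\ge2$. Otherwise $dx$ is a sum of $d$ independent variables in $[0,1]$, with total mean at most $3d/w=k^2/6$. Since $d\varepsilon=k^2$, the Chernoff bound gives $\Pr(x>\varepsilon)\le2^{-k^2}$.

By (13), induction on the height, and a union bound over the vertices,

$$\Pr\big(F(S)\ne F_0(S)\big)\le T^22^{-k^2}.$$

Run the policy with all queries answered by $F_0$. Its queries and its trajectory are then independent of the planting. Except with probability $(2^{k^2/2}+1)T^22^{-k^2}$, the functions $F$ and $F_0$ agree on all these sets. This probability is at most $1/k$ for large $k$.

When they agree, the run against $F$ is identical and earns at most $4/k$. The expected utility is therefore at most $5/k$. Some planting meets this bound, and every planting has $\mathrm{OPT}\ge1/2$. ∎
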